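# A Lower Bound for Least-Squares Phase I Algorithms That Are Only Occasionally Greedy

Claude

*Autonomous unpublished manuscript*

## Abstract

The least-squares Phase I algorithm improves strictly at each iteration, whichever improving column it selects. We show that no selection rule can make it polynomial if the rule is greedy even occasionally. For all $k$ and $t$ we construct a feasible problem with at most $40kt$ rows, one more column than rows, and integer data of polynomial length. On this problem a run from the empty basis needs at least $2^k$ iterations if, among every $t$ consecutive iterations, one selects a column whose least-squares gain is at least a prescribed fraction of the best one-variable gain. The other selections may use full knowledge of the solution, and columns may be dropped in any way that gives strict improvement.

The same construction forces uniformly random selection to take $2^{\Omega(\sqrt m)}$ iterations on $m$ rows with high probability. Both bounds carry over to Wolfe's minimum-norm-point method. We also show that the two-variable rule of Leichner, Dantzig and Davis and its no-denominator variation can each finish in three iterations on a problem where the other needs exponentially many.

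## 1 Introduction

Leichner, Dantzig and Davis [11] proposed a Phase I algorithm that cannot stall. It keeps a set of independent columns with positive least-squares weights, brings in one more column, and drops columns until the weights are positive again. The residual decreases every time. They selected the incoming column by a two-variable least-squares subproblem, and found that deleting the denominator of the resulting formula hardly changed their iteration counts. They also described their rule as myopic. This leaves open whether a different denominator, a look ahead, randomization, or a mixture of greedy and far-sighted steps would give a polynomial bound.

We show that all of these fail, within the following limits. Call a selection greedy if its least-squares gain is at least a prescribed fraction $\gamma$ of the best one-variable gain; $\gamma$ may be exponentially small. If one selection in every $t$ is greedy, the algorithm, started from the empty basis, needs $2^{\Omega(m/t)}$ iterations on some feasible problem with $m$ rows. Nothing is assumed about the other selections. Thus one greedy step in every $m/\log^2m$ already excludes a polynomial bound. The same bound holds for methods that plan $t$ iterations ahead. For randomized rules that do not favor any column over the greedy ones, including the uniform rule, we obtain $2^{\Omega(\sqrt m)}$.

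The cause is a feature that separates this algorithm from the simplex method: one iteration can drop many columns. On a combinatorial cube of dimension $d$, such as that of Klee and Minty [9], there is always an improving pivot that moves one coordinate closer to the optimum, and any pivot moves at most one coordinate away. Two well-chosen pivots for each greedy one therefore finish within $3d$ pivots. In our problems, a few greedy iterations erase everything that the others have prepared.

The algorithm is closely related to those of Lawson and Hanson [10] and Wolfe [13]. Fujishige, Kitahara and Végh [7] bounded the Lawson–Hanson algorithm in terms of a circuit imbalance measure. De Loera, Haddock and Rademacher [3] gave the first exponential example for Wolfe's method, for the minnorm rule. The closest earlier work is that of Disser and Mosis [5]. They transfer lower bounds from simplex rules to the corresponding rules for Wolfe's method, including randomized ones, and obtain an exponential example for the Lawson–Hanson algorithm. Lower bounds for classes of simplex rules appear in [2] and [4]. A bound for all rules of an active-set method that maximizes a nonlinear function appears in [1].

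For uniformly random simplex pivots, the best lower bound known to us is $2^{\Omega(n^{1/4})}$ on programs of size $n$, due to Friedmann, Hansen and Zwick [6]. Exponents $n^{1/3}$ and $\sqrt{n\log n}$ were obtained by Matoušek and Szabó [12] and by Hansen and Zwick [8] on abstract cubes, which need not come from any linear program. From these three papers we take the idea of protecting each digit of a counter by a long gate that is disturbed by activity in the lower digits. Our gates are different, since they are emptied completely in one iteration. This is what allows most selections to be arbitrary.

Section 2 constructs the problems, describes their bases, and determines the effect of an iteration. Section 3 derives the iteration counts, including the comparison of the two rules of [11]. Section 4 summarizes the results and their limits.

## 2 Constructing the Problems

### 2.1 The Problem

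We consider the Phase I problem

$$Ax=b,\qquad x\ge 0, \tag{2-1}$$

in exact arithmetic. Given a set $B$ of linearly independent columns, let $x$ be their least-squares weights, extended by zeros. Put $v=Ax$ and $u=b-v$. The *price* of column $r$ is $\pi_r=A_r^Tu$; it is zero for $r\in B$. We call $B$ a *basis* if $x\ge0$, and call column $r$ *improving* if $\pi_r>0$.

An *iteration* selects an improving column $s$ and replaces $B$ by any basis $B'\subseteq B\cup\{s\}$ with a smaller residual. Primes will refer to $B'$. A *run* starts from $B=\emptyset$ and stops when no column is improving. By Theorem 2.24 of [11], the least-squares Phase I algorithm produces a run. The additions and deletions of one pass through its main loop count here as a single iteration.

For an improving column $r$, define its *gain* $\Gamma_r$, and define the *best one-variable gain* $\beta$, by

$$\Gamma_r=\frac{\pi_r^2}{\operatorname{dist}(A_r,\operatorname{span}B)^2},\qquad \beta=\max_{\pi_r>0}\frac{\pi_r^2}{\|A_r\|^2}.$$

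Fix a rational $\gamma\in(0,1]$. An improving column $s$ is **$\gamma$-greedy** if $\Gamma_s\ge\gamma\beta$. These notions do not depend on the scaling of the columns.

### 2.2 Preliminaries

**Fact 2.1**
*Let $s$ be improving.*

*(a) Some iteration that selects $s$ lowers $\|u\|^2$ by at least $\pi_s^2/\|A_s\|^2$. None lowers it by more than $\Gamma_s$.*

*(b) Every iteration that selects $s$ satisfies $\|A(x'-x)\|^2<2\pi_sx_s'$. In particular, $s\in B'$.*

*(c) Suppose $s$ maximizes $\pi_r/d_r$ over the improving columns, where*
$$\sqrt\gamma\,\operatorname{dist}(A_r,\operatorname{span}B)\le d_r\le\|A_r\|.$$
*Then $s$ is $\gamma$-greedy.*

**Proof:**

(a) The columns of $B\cup\{s\}$ are independent because $\pi_s\ne0$. The support of their best nonnegative weighting is a basis, and this weighting is at least as good as the best change in $x_s$ alone. Their best unconstrained weighting lowers $\|u\|^2$ by exactly $\Gamma_s$.

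(b) We have $u^TA(x'-x)=\pi_sx_s'$. Hence $\|u'\|^2=\|u\|^2-2\pi_sx_s'+\|A(x'-x)\|^2$.

(c) We have $\Gamma_s\ge\gamma\pi_s^2/d_s^2\ge\gamma\beta$. □

The two-variable rule of [11] has $d_r=\operatorname{dist}(A_r,\operatorname{span}\{v\})$. Its no-denominator variation, which works with normalized columns, has $d_r=\|A_r\|$. Both are therefore $1$-greedy.

### 2.3 Chains of Columns

Let $k,\kappa\ge1$ be integers and let $p=10\kappa$. There are $2k$ *chains* $g=(j,\pm)$, where $j\in\{1,\dots,k\}$ is the *level* of $g$. Whenever $g$ and $j$ occur together, $j$ is the level of $g$. Chain $g$ has variables $x_{g,l}$ at *positions* $l=0,\dots,p$. The columns at positions $2,4,\dots,p$ are its *keys*. We put $J=\{3,5,\dots,p-1\}$, and write $\chi(\cdot)$ for the indicator of a condition.

For a small $\epsilon>0$, let

$$\eta=\epsilon^{2k+2},\quad \zeta=\epsilon^{2k+4},\quad w_j=\zeta^{-j/2},\quad \delta_j=\epsilon^{2j}\zeta^j,\quad \theta=(p^2+1)\epsilon .$$

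Let $c_0=-1$, and $c_l=(p-l)^2$ for $l\ge1$. Define the following affine functions of $x$, with $z_{k+1}=0$:

$$\begin{aligned}
y_g&=\delta_jx_{g,p}, & z_j&=y_{(j,+)}+y_{(j,-)},\\
E_{(j,+)}&=1-z_{j+1}, & E_{(j,-)}&=z_{j+1},\\
\rho_g&=(1+\eta)E_g-\eta-y_g, & a_g&=\epsilon^{2j}\rho_g,\qquad a=\textstyle\sum_g a_g,
\end{aligned}$$

$$\begin{aligned}
h_{g,l}&=a_g\big(\chi(l=0)-l\big)+\epsilon a c_l &&(0\le l\le p),\\
e_{g,l}&=(h_{g,l-1}-x_{g,l-1})-(h_{g,l}-x_{g,l}) &&(1\le l\le p),\\
S&=\textstyle\sum_g\sum_{l\in J}(e_{g,l+1}-e_{g,l}).
\end{aligned}$$

We define $A$ and $b$ by requiring $b-Ax$ to have, for each chain $g$, the $p+1$ components

$$w_j\rho_g,\qquad e_{g,1}+\theta S,\qquad e_{g,2},\ \dots,\ e_{g,p}. \tag{2-2}$$

Thus $A$ is square, of order $m=2k(p+1)$.

The heavily weighted rows $w_j\rho_g$ make the $y_g$ behave as a binary counter. The remaining rows tie the variables of each chain together, so that $y_g$ is negligible until the whole chain is basic. The signal $S$ will alternate as one chain fills, and its alternation will empty the unfinished chains.

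Until Section 2.7, we hold $k$ and $p$ fixed and let $\epsilon\to0$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $k$ and $p$, and all statements are for sufficiently small $\epsilon$.

**Fact 2.2**
*The matrix $A$ is nonsingular and its columns have norm $O(1)$. For any vectors $x$ and $x'$, let $\Delta$ denote the change from $x$ to $x'$, and let $D=\|A(x'-x)\|$. Then, for all $g,l,l'$,*

$$\Delta y_g=O(D/w_j),\qquad \Delta x_{g,l}-\Delta x_{g,l'}=O(D).$$

**Proof:** We have $|\Delta\rho_g|\le D/w_j$, and $E_g$ involves only level $j+1$. The first estimate follows by downward induction on $j$. Also $\Delta h_{g,l}=O(D)$.

The signal $S$ involves only terms $e_{g,l}$ with $l\ge3$, which are components of (2-2). Hence $\Delta S=O(D)$, and all $\Delta e_{g,l}=O(D)$. This gives the second estimate.

If $D=0$, the two estimates give $x'=x$. The entries of $A$ are bounded because $w_j\delta_j\to0$. □

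The prices have a simple form. Put $T=\sum_g(e_{g,1}+\theta S)$ and

$$G_{g,l}=(a_g+\theta S)\chi(l=0)+\epsilon ac_l+\theta T\chi(l\in J),\qquad \phi_{g,l}=G_{g,l}-x_{g,l}. \tag{2-3}$$

Let $\tau_{g,0}=\tau_{g,p+1}=0$, and let $\tau_{g,l}=\phi_{g,l-1}-\phi_{g,l}+a_g$ for $1\le l\le p$. Substitution gives

$$\tau_{g,l}=e_{g,l}+\theta S\chi(l=1)+\theta T\big(\chi(l-1\in J)-\chi(l\in J)\big). \tag{2-4}$$

In particular, $T=\sum_g\tau_{g,1}$.

A chain is *full* if all its columns are basic, *open* otherwise, and *empty* if none is basic. We omit the subscript $g$ when the chain is understood.

**Fact 2.3**
*The prices are*

$$\pi_{g,l}=\tau_{g,l+1}-\tau_{g,l}+\chi(l=p)f_g,\qquad f_g=a_g+\epsilon^{2j}\zeta L_g, \tag{2-5}$$

*where $L_g$ is a linear form in the $\rho$'s and $\tau$'s with coefficients $O(1)$. The prices in chain $g$ sum to $f_g$. In a full chain, $\tau=0$ and $f_g=0$. In an open chain:*

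*(a) $\phi_l=G_l$ at each nonbasic position, and $\phi$ is linear between consecutive nonbasic positions;*

*(b) if $q$ is the first nonbasic position, then $\tau_l=0$ and $\phi_l=G_q-(q-l)a_g$ for $l\le q$;*

*(c) if $q'$ is the last nonbasic position, then $\phi_l=G_{q'}+(l-q')(a_g-f_g)$ for $l\ge q'$.*

**Proof:** The prices form the negative gradient of $\frac12\|u\|^2$. By (2-4), $\tau_{g,l}$ is the derivative of $\frac12\|u\|^2$ with respect to $e_{g,l}$. The explicit occurrences of $x_{g,l}$ in $e$ therefore contribute $\tau_{g,l+1}-\tau_{g,l}$.

The variable $x_{g,p}$ also acts through $y_g$. Its own row $w_j\rho_g$ contributes $\delta_jw_j^2\rho_g=a_g$. The rows of level $j-1$ contribute multiples of $\delta_jw_{j-1}^2=\epsilon^{2j}\zeta$. The dependence of $e$ on $y_g$ contributes multiples of $\delta_j\le\epsilon^{2j}\zeta$. This proves (2-5).

The other statements follow by setting the basic prices and the nonbasic weights to zero. □

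### 2.4 Basic Weightings

We first show that every basis represents an integer.

**Theorem 2.4**
*In any basis:*

*(a) at each level, one chain has $E_g=1+O(\zeta)$ and the other has $E_g=O(\zeta)$; we call them* enabled *and* disabled*, respectively;*

*(b) a full chain is enabled and has $y_g=1+O(\zeta)$, while an open chain has $y_g=O(\zeta)$;*

*(c) the quantity $\mu=\max_g(|a_g|+|f_g|)$ is $O(1)$, and $S$, $T$, the $\tau$'s and the weights of open chains are $O(\mu)$;*

*(d) $f_g=a_g+O(\epsilon^2\zeta)$, and $f_g<0$ if $g$ is disabled.*

**Proof:** Let $M=|S|+|T|$. By (2-3), $G=O(\mu+\epsilon M)$. By Fact 2.3, the same bound holds for $\phi$ and $x$ in open chains, and for $\tau$ in all chains. By (2-4) it holds for $e$, and hence for $M$ itself. Therefore $M=O(\mu)$, and all these quantities are $O(\mu)$.

Let $Y=1+\max_g|y_g|$. Then $\rho=O(Y)$. By (2-5), $\mu=O(\epsilon^2(Y+\mu))$, so $\mu=O(Y)$. An open chain therefore has $y_g=O(\zeta Y)$. A full chain has $f_g=0$, and so $\rho_g=O(\zeta Y)$. Downward induction on the level gives $y_g=O(1+\zeta Y)$. Hence $Y=O(1)$, which proves (c) and the first part of (d).

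We prove (a) and (b) by another downward induction. Suppose $z_{j+1}$ is $0$ or $1$ up to $O(\zeta)$. Then (a) holds at level $j$. A full chain has $y_g=(1+\eta)E_g-\eta+O(\zeta)$. If it were disabled, this would equal $-\eta+O(\zeta)$, which is negative. So it is enabled, (b) holds, and $z_j$ is $0$ or $1$ up to $O(\zeta)$.

Finally, a disabled chain has $f_g=\epsilon^{2j}(-\eta+O(\zeta))<0$. □

Let $\xi_j=1$ if level $j$ has a full chain, and $\xi_j=0$ otherwise, with $\xi_{k+1}=0$. Chain $(j,+)$ is enabled when $\xi_{j+1}=0$, and chain $(j,-)$ is enabled when $\xi_{j+1}=1$. The *count* of the basis is

$$N=\sum_{j=1}^k2^{j-1}\xi_j .$$

Suppose $N<2^k-1$, and let $i$ be the lowest level with $\xi_i=0$. The enabled chain at level $i$ is the *leading chain*. Let $q$ be its first nonbasic position. The column at that position is the *leading column*.

Put $\alpha=\epsilon^{2i}$. Every other enabled open chain has a higher level, and full or disabled chains have $\rho_g=O(\eta)$. Theorem 2.4 thus gives

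$$a_g,\ f_g=\begin{cases}\alpha+O(\epsilon^2\alpha)&\text{for the leading chain,}\\ O(\epsilon^2\alpha)&\text{for all other chains,}\end{cases}\qquad a=\alpha+O(\epsilon^2\alpha). \tag{2-6}$$

**Theorem 2.5**
*Consider a basis with $N<2^k-1$.*

*(a) Position $p$ of the leading chain is nonbasic. If $q=0$, then position $1$ is nonbasic and all weights of this chain are $O(\epsilon\alpha)$. If $q\ge1$, its basic positions are exactly $0,\dots,q-1$, and $x_0=(q+1)\alpha+O(\epsilon\alpha)$.*

*(b) The leading column has price $\alpha+O(\epsilon\alpha)$ if $q\ge1$, and $2\alpha+O(\epsilon\alpha)$ if $q=0$. Every other improving column has price $O(\epsilon\alpha)$.*

*(c) If the key at position $l$ of an open chain is basic, then so are positions $1,\dots,l$.*

*(d) Let $g$ be an open chain other than the leading chain. If $q\notin J$, then position $0$ of $g$ is nonbasic. If $q\in J$ and position $0$ of $g$ is nonbasic, then $g$ is empty.*

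**Proof:** By (2-6) and Theorem 2.4(c), $S$ and $T$ are $O(\alpha)$. Hence $G_{g,l}=O(\epsilon\alpha)$, except at position $0$ of the leading chain, where $G_0=\alpha+O(\epsilon\alpha)$. By Fact 2.3, the $\tau$'s and prices of all other chains are $O(\epsilon\alpha)$. Using (2-4), we obtain

$$T=\tau_1+O(\epsilon\alpha),\qquad S=\sum_{l\in J}\pi_l+O(\epsilon\alpha), \tag{2-7}$$

where $\tau_1$ and $\pi_l$ belong to the leading chain. We examine that chain first.

**Case 1:** $q=0$.

If position $1$ were basic, Fact 2.3 would give $\phi_1\ge\alpha/2-O(\epsilon\alpha)>G_1$, and so $x_1<0$. Thus position $1$ is nonbasic. Then $\phi_l=O(\epsilon\alpha)$ for $l\ge1$, and all weights are $O(\epsilon\alpha)$.

Up to $O(\epsilon\alpha)$, we have $\tau_1=2\alpha$ and $\tau_2=\dots=\tau_p=\alpha$. The prices are therefore $2\alpha,-\alpha,0,\dots,0$ to the same accuracy. In particular $T>0$.

**Case 2:** $q\ge1$.

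Here $\tau_1=0$, so $T=O(\epsilon\alpha)$.

In both cases, (2-3) now shows that in every chain

$$G_l\ge\epsilon\alpha\big((p-l)^2-O(\epsilon)\big)\qquad(1\le l\le p). \tag{2-8}$$

Call position $l$ *tight* if $G_l=\epsilon\alpha((p-l)^2+O(\epsilon))$. All keys are tight, and in Case 2 all positions $l\ge1$ are tight. We claim:

> (∗) In an open chain, a tight position $l$ cannot be basic if some earlier position that satisfies the inequality in (2-8) is nonbasic.

Suppose that $l$ is basic, and let $l_1<l$ be the nearest nonbasic position. It satisfies the inequality in (2-8).

If there is a next nonbasic position $l_2>l$, then $\phi_l$ interpolates linearly between $G_{l_1}$ and $G_{l_2}$. The corresponding chord of $(p-\cdot)^2$ exceeds $(p-l)^2$ by $(l-l_1)(l_2-l)\ge1$. If there is no such $l_2$, then $\phi_l=G_{l_1}+O(\epsilon^2\alpha)$, and $(p-l_1)^2\ge(p-l)^2+1$.

Either way, $x_l=G_l-\phi_l\le-\epsilon\alpha+O(\epsilon^2\alpha)<0$. This proves (∗).

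Part (c) follows at once. In Case 1, it shows that position $p$ of the leading chain is nonbasic.

In Case 2, (∗) shows that positions $q,\dots,p$ of the leading chain are all nonbasic. Fact 2.3(b) gives $x_0=G_0-G_q+qa_g=(q+1)\alpha+O(\epsilon\alpha)$. Moreover, $\tau_l=0$ for $l\le q$, and $\tau_l=\alpha+O(\epsilon\alpha)$ for $q<l\le p$. By (2-5) and (2-6), $\pi_q=\alpha+O(\epsilon\alpha)$, and the other prices are $O(\epsilon\alpha)$. This completes (a) and (b).

By (2-7), we now have $S=\alpha\chi(q\in J)+O(\epsilon\alpha)$. In a chain other than the leading chain, therefore,

$$G_0=\begin{cases}\epsilon\alpha(-1+O(\epsilon)),&q\notin J,\\ \epsilon\alpha(p^2+O(\epsilon)),&q\in J.\end{cases}$$

Let this chain be open. Suppose $q\notin J$ and its position $0$ is basic, and let $l$ be its first nonbasic position. Then $x_0=G_0-G_l+la_g<0$ by (2-8), a contradiction.

If $q\in J$, we are in Case 2, and position $0$ also satisfies the inequality in (2-8). If that position is nonbasic, (∗) shows that every later position is nonbasic. This proves (d). □

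### 2.5 The Effect of One Iteration

A basis with $N<2^k-1$ is *safe* if every enabled open chain, other than the leading chain, has at least two nonbasic keys.

**Theorem 2.6**
*Let an iteration from a safe basis select column $s$.*

*(a) If $s$ is not the leading column, then $N$ and $q$ are unchanged, and $\Gamma_s=O(\epsilon^2\alpha^2)$. If such an $s$ is a key, it is the first nonbasic key of its chain.*

*(b) If $s$ is the leading column and $q<p$, then $N$ is unchanged and $q$ increases by one. If, in addition, $q$ was even and at least $2$, then every open chain other than the leading chain is empty after the iteration.*

*(c) If $s$ is the leading column and $q=p$, then $N$ increases by one. The leading chain becomes full, the full chains of higher levels stay full, and those of lower levels become disabled.*

**Proof:** Let $D=\|A(x'-x)\|$. By Fact 2.2 and Theorem 2.4(b), the set of full chains is unchanged whenever $D=O(1)$.

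Suppose for the moment that the chain of $s$ has a second nonbasic column. That column has weight zero before and after the iteration. Fact 2.2 gives $x_s'=O(D)$, and Fact 2.1(b) then gives

$$D=O(\pi_s). \tag{2-9}$$

Likewise, Fact 2.2 applies to any vector supported on $B\cup\{s\}$ whose $s$th entry is $1$, and gives $\operatorname{dist}(A_s,\operatorname{span}B)=\Omega(1)$.

**(a)** The chain of $s$ does have a second nonbasic column. This is clear for the leading chain, and follows from safety for any other enabled chain. If a disabled chain had only one nonbasic column, its price would be $f_g<0$.

By Theorem 2.5(b), $\pi_s=O(\epsilon\alpha)$. Hence $\Gamma_s=O(\epsilon^2\alpha^2)$ and $D=O(\epsilon\alpha)$, so $N$ is unchanged.

Position $p$ of the leading chain is nonbasic in both bases. By Fact 2.2, the weight $x_0$ of that chain changes by $O(\epsilon\alpha)$. Theorem 2.5(a) shows that $q$ is unchanged.

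Finally, $s\in B'$. If $s$ is a key, Theorem 2.5(c) applied to $B'$ shows that all earlier keys of its chain were already basic.

**(b)** Position $p$ is a second nonbasic column, so $D=O(\alpha)$ by (2-9), and $N$ is unchanged. In $B'$, position $q$ is basic and position $q+1$ is not. By Theorem 2.5(a), either $q'=q+1$, or $q\ge1$ and $q'=0$.

In the latter case $x_s'=O(\epsilon\alpha)$, so Fact 2.1(b) gives $D=O(\sqrt\epsilon\,\alpha)$. But $x_0$ has decreased by more than $\alpha$, which contradicts Fact 2.2. Hence $q'=q+1$.

Now let $q\ge2$ be even. Then $q\notin J$ and $q+1\in J$. By Theorem 2.5(d), position $0$ of every other open chain is nonbasic in $B$. It remains nonbasic in $B'$, so the chain is empty in $B'$.

**(c)** Let $g$ be the leading chain in $B$. If $g$ were open in $B'$, we would have $x_s'=O(1)$, and hence $D=O(1)$. Then $g$ would still be leading, with position $p$ basic. This contradicts Theorem 2.5(a). So $g$ is full in $B'$.

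We have $x_s'=O(1/\delta_i)$, and therefore $D^2=O(\alpha/\delta_i)=O(w_i^2)$. By Fact 2.2, the $y$'s of higher levels change by $o(1)$. The same chains are thus full at those levels.

It remains to consider the levels $j<i$, where $\xi_j=1$. If $\xi_{j+1}$ has changed, the formerly full chain at level $j$ is now disabled. The newly enabled chain was open and has received no column. Hence $\xi_j$ changes to $0$. Since $\xi_i$ has changed, this holds for every $j<i$, by downward induction. □

We call an iteration *leading* if it selects the leading column. An iteration as in the last sentence of (b) is a *clearing*, and an iteration as in (c) is a *carry*.

### 2.6 Counting

The leading iterations cut a run into *pauses*, which are maximal, possibly empty, stretches of other iterations. The run *escapes* at the first iteration by which keys of one chain have been selected $\kappa$ times within one pause.

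**Theorem 2.7**
*As long as a run has not escaped and its count has not reached $2^k-1$, all its bases are safe. A run that stops after fewer than $2^k$ iterations must escape.*

**Proof:** We use induction along the run, so that Theorem 2.6 applies to all earlier iterations. Consider the most recent clearing, or the start of the run if there has been none. Call a chain *old* if it was full or leading at that moment. All other chains were then empty.

We bound the number of leading iterations since that moment. From any position $q\le p-2$, at most two leading iterations occur before a clearing; the worst case is $q=0$. A clearing leaves $q$ odd, so the only remaining case is $q=p-1$.

In that case one leading iteration gives $q=p$, and the next is a carry. After the carry, every old chain is full or disabled, by Theorem 2.6(c). So the new leading chain is not old. It has received keys only during two pauses, and hence has at most $2(\kappa-1)<p/2-1$ basic keys. Its first nonbasic position is therefore at most $p-2$.

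In all cases there have been at most four leading iterations, at most five pauses, and at most one carry. Each old chain is now full, leading or disabled. Thus an enabled open chain that is not leading is not old, and has received columns only during pauses. It has at most $5(\kappa-1)=p/2-5$ basic keys out of $p/2$, so the current basis is safe.

The empty basis has count $0$. The run cannot stop while $N<2^k-1$, because the leading column is improving. If it does not escape, it must therefore perform $2^k-1$ carries. Its first iteration is not a carry. □

### 2.7 Rational Data and Feasibility

In every basis with $N<2^k-1$, Theorem 2.5(b) and Fact 2.2 give $\beta=\Omega(\alpha^2)$. Compare this with Theorem 2.6(a). For sufficiently small $\epsilon$, we have the following.

> (∗∗) In a safe basis, the gain of any improving column other than the leading column is less than $\gamma/p$ times the value of $\beta$ in any basis with the same count.

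In particular, **in a safe basis, only the leading column can be $\gamma$-greedy.**

**Fact 2.8**
*Theorem 2.6, Theorem 2.7 and (∗∗) hold for a rational $\epsilon$ whose length is polynomial in $m$ and in the length of $\gamma$.*

**Proof:** These statements depend only on the signs of weights, of prices, of differences of squared residuals, and of the differences between gains that occur in (∗∗).

The entries of $A$ and $b$ are Laurent polynomials in $\epsilon$, of polynomial degree and with integer coefficients of polynomial length. By Cramer's rule, each of the above quantities is a ratio of integer polynomials whose coefficients have at most $L$ bits, where $L$ is polynomially bounded.

A nonzero polynomial of this kind has no root in $(0,2^{-L-1}]$. Thus $\epsilon=2^{-L-1}$ gives the same signs as every smaller positive $\epsilon$. □

Fix this $\epsilon$. Multiplying $A$ and $b$ by a common denominator makes the data integral.

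**Fact 2.9**
*One column of polynomial length can be appended to $A$ so that (2-1) is feasible, while the new column is not improving at any nonoptimal basis of $A$.*

**Proof:** Let $v^*$ be the best nonnegative approximation to $b$, and let $u^*=b-v^*$. Append the column $b-\Lambda v^*$, with $\Lambda>1$. Then $b=(b-\Lambda v^*)+\Lambda v^*$, so the system is feasible.

At a nonoptimal basis of $A$, we have $u^Tb=\|u\|^2$ and $\|u\|>\|u^*\|$. The price of the new column is

$$\|u\|^2-\Lambda(\|u\|^2-u^Tu^*)\le\|u\|\big(\|u\|-\Lambda(\|u\|-\|u^*\|)\big).$$

All squared residuals are rationals of polynomial length. Hence one $\Lambda$ of polynomial length makes all these prices negative. □

Every basis with $N<2^k-1$ is nonoptimal. The appended column therefore plays no part in Theorem 2.7 or in (∗∗).

## 3 Iteration Counts

In this section, "polynomial length" means polynomial in the number of rows and in the length of $\gamma$. The dropping of columns is arbitrary, subject to Section 2.1, unless stated otherwise.

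### 3.1 Rules That Are Occasionally Greedy

Call a block of consecutive iterations *productive* if it contains a $\gamma$-greedy selection, or if it lowers $\|u\|^2$ by at least $\gamma\beta$, where $\beta$ is evaluated at the first basis of the block.

**Theorem 3.1**
*Let $k,t\ge1$ be integers and let $\gamma\in(0,1]$ be rational. There is a feasible problem (2-1) with $m\le40kt$ rows, $m+1$ columns and integer data of polynomial length, with the following property. Every run that can be divided into productive blocks of at most $t$ iterations has at least $2^k$ iterations.*

**Proof:** Take $\kappa=2t-1$, so that $m=2k(20t-9)$.

If the run escapes, some pause contains $2t-1$ consecutive iterations that start from safe bases with the same count. These iterations include a whole block. By (∗∗), the block contains no $\gamma$-greedy selection. By (∗∗) and Fact 2.1(a), it lowers $\|u\|^2$ by less than $t\gamma\beta/p\le\gamma\beta$. The block is thus not productive, a contradiction.

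Theorem 2.7 now gives the result. □

We note three cases.

1. With $t=1$, a single problem with $22k$ rows forces $2^k$ iterations for every denominator covered by Fact 2.1(c).

2. Suppose every $t$ consecutive iterations include a $\gamma$-greedy selection. Cut the run after each such selection. The last iteration is always $1$-greedy, since it reaches the optimum. The theorem therefore applies, however the other selections are made.

3. Suppose a method repeatedly searches all sequences of at most $t$ iterations, and carries out one that gives the least residual. By Fact 2.1(a), each such sequence is productive, and the theorem again applies.

### 3.2 Randomized Rules

Call a randomized rule *$t$-balanced* if the following holds at each iteration, conditionally on the past. No column is selected with probability more than $t$ times the total probability of the $\gamma$-greedy columns. The rule may otherwise use any information.

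Uniform selection among the improving columns is $1$-balanced. So is selection with probability proportional to a nonnegative power of the normalized price. A rule that uses the two-variable subproblem with probability $1/t$, and otherwise acts arbitrarily, is $t$-balanced.

**Theorem 3.2**
*Let $k,t\ge1$ be integers and let $\gamma\in(0,1]$ be rational. There is a feasible problem (2-1) with $m\le62k^2t$ rows, $m+1$ columns and integer data of polynomial length, with the following property. Under every $t$-balanced rule, the run has at least $2^k$ iterations with probability at least $1-2^{-k}$.*

**Proof:** Take $\kappa=3kt$, so that $m=2k(30kt+1)$.

Fix a chain and a pause, and condition on the run up to the start of that pause. Consider a later moment in the pause at which the run has not escaped and $N<2^k-1$. The basis is then safe, so only the leading column can be $\gamma$-greedy. Let $P$ be the probability of selecting it.

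By Theorem 2.6(a), the fixed chain has at most one improving key other than the leading column. The probability $P'$ of selecting this key satisfies $P'\le tP$.

Define $W=(1+1/t)^\nu$, where $\nu$ is the number of selections of keys of this chain during the pause. Set $W=0$ when a leading iteration ends the pause, and freeze $W$ if the run escapes. At each step, the conditional expectation of $W$ is multiplied by $1-P+P'/t\le1$. Thus $W$ is a nonnegative supermartingale starting at $1$. The probability that this chain and pause cause the escape is therefore at most

$$(1+1/t)^{-\kappa}\le2^{-\kappa/t}=2^{-3k}.$$

There are $2k$ chains, and at most $2^k$ pauses begin during the first $2^k-1$ iterations. The probability of an escape during these iterations, before the count reaches $2^k-1$, is at most $2k\cdot2^k\cdot2^{-3k}\le2^{-k}$. Now apply Theorem 2.7. □

### 3.3 The Denominator

Both rules of [11] are exponential, by Theorem 3.1. They behaved alike in the experiments reported there, but neither one controls the other in the worst case.

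**Theorem 3.3**
*Consider the algorithm of [11], started from the empty basis, with the two-variable rule or with the no-denominator rule. For each $k$, and for either choice of one of these rules, there is a feasible problem with $22k+2$ rows, $22k+3$ columns and integer data of polynomial length on which the chosen rule takes three iterations and the other takes at least $2^k$.*

**Proof:** Start with the square problem used in Theorem 3.1, for $t=1$ and $\gamma=1/16$. Scale its columns $A_1,\dots,A_m$ by powers of two so that their norms lie in $[1,2]$, and add the column $A_0=b$.

Define two sets of weights, each equal to $1$ for $r\ge1$. At $r=0$, the *slow* weight is $\Lambda$ and the *fast* weight is $1/\Lambda$. Choose $\Lambda$ so large that

- $\pi_0/\Lambda<\frac12\max_{r\ge1}\pi_r$ at every nonoptimal basis of the square problem;
- $\Lambda\pi_0>2\max_{r\ge1}\pi_r$ at the empty basis.

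Let $\lambda$ be one set of weights and $\sigma$ the other. Add two rows, and for large $R$ take the columns and right-hand side

$$\hat A_r=\begin{pmatrix}A_r\\-R\sigma_r\\-R^2\lambda_r\end{pmatrix}\ (0\le r\le m),\qquad
\begin{pmatrix}0\\1\\0\end{pmatrix},\qquad\begin{pmatrix}0\\0\\1\end{pmatrix},\qquad
\hat b=\begin{pmatrix}b\\R\\R^3\end{pmatrix}.$$

No $\hat A_r$ is improving until both unit columns are basic, so the first two iterations bring these in. They never leave, since a basis without one of them has residual at least $R>\|b\|$.

From then on, the last two rows are satisfied exactly. The weights and prices of the $\hat A_r$ are those of the $A_r$, and the approximation is $\hat v=(v,R,R^3)$. As $R\to\infty$,

$$\|\hat A_r\|=R^2\lambda_r(1+o(1)),\qquad \operatorname{dist}(\hat A_r,\operatorname{span}\{\hat v\})=R\sigma_r(1+o(1)).$$

To see the second estimate, note that $\hat A_r+\lambda_r\hat v/R=(O(1),\,-R\sigma_r+\lambda_r,\,0)$, and that the angle between this vector and $\hat v$ tends to a right angle.

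For large $R$, the no-denominator rule therefore maximizes $\pi_r/\lambda_r$ to within a factor of two. The two-variable rule does the same for $\pi_r/\sigma_r$. Both $\Lambda$ and $R$ can be taken of polynomial length, as in Facts 2.8 and 2.9.

The rule with the fast weights selects column $0$ at the third iteration, and obtains a zero residual. Until the square problem is solved, the rule with the slow weights selects a column $s\ge1$ with $\pi_s\ge\frac12\max_{r\ge1}\pi_r$. In the square problem such a column has $\Gamma_s\ge\pi_s^2/4\ge\beta/16$. The proof of Theorem 3.1 then gives $2^k$ iterations. □

### 3.4 Wolfe's Method

Wolfe's method [13] finds the point of least norm in the convex hull of given points. It moves between *corrals*, which are affinely independent sets whose affine minimizer has positive weights.

**Corollary 3.4**
*The bounds of Theorems 3.1 and 3.2 hold for the major cycles of Wolfe's method on a simplex with $m+1$ vertices in $\Re^m$, started at its vertex of least norm. Here greedy selections and productive blocks are defined through the correspondence given in the proof.*

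**Proof:** Take the square problem, and use the points $-b$ and $-b+\Lambda A_r$. For large $\Lambda$ of polynomial length, $-b$ is the vertex of least norm.

Consider the set formed by $-b$ and the points indexed by a set $B$. Its affine minimizer is $-u$. The weights are $x_r/\Lambda$ on those points and $1-\sum_r x_r/\Lambda$ on $-b$. For large $\Lambda$, the last weight is positive for every $B$. Hence $-b$ is never removed, and each corral visited corresponds to a basis.

The point $-b+\Lambda A_r$ may be inserted exactly when $(-u)^T(-b+\Lambda A_r)<\|u\|^2$, that is, when $\pi_r>0$. Each major cycle is therefore an iteration in the sense of Section 2.1. □

## 4 Summary and Conclusions

Section 2 constructed problems on which the least-squares Phase I algorithm must count in binary, unless it selects many keys of one chain without a greedy selection in between. The proof uses only three properties of an iteration: one column enters, the least-squares weights are nonnegative, and the residual decreases. No change to the dropping loop that preserves these properties can remove the difficulty.

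Section 3 obtained a lower bound of $2^{\Omega(m/t)}$ for rules that are greedy once in $t$ iterations, and for methods that look $t$ iterations ahead. It obtained $2^{\Omega(\sqrt{m/t})}$, with high probability, for $t$-balanced randomized rules. A polynomial rule, if it is to handle these problems, must be willing to pass over every greedy column for $\Omega(m/\log m)$ consecutive iterations.

The results concern runs from the empty basis in exact arithmetic. The problems are very ill-conditioned, so there is no conflict with the good performance reported in [11] or with the bounds of [7].

**Future Work**

For uniformly random selection we have proved only $2^{\Omega(\sqrt m)}$. The loss arises because each of the $k$ levels needs its own chains of length proportional to $k$, and we do not know whether $2^{\Omega(m)}$ holds. We also do not know whether the dependence on $t$ in Theorem 3.1 is best possible. Finally, our bounds make no claim about rules that ignore the size of the gain for long stretches, as some index-based and history-based rules do.
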